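# Sharp Convergence Rates for the Graph Shift-type Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Shift (GS) Algorithm finds dense subgraphs by alternating replicator dynamics with neighborhood expansion. The convergence theorem of Fan and Cao provides a subsequence converging to a Karush-Kuhn-Tucker (KKT) point. We prove that the whole sequence converges and determine its rate, for every symmetric nonnegative matrix and every starting point. The inner loops may be truncated, subject to one computable test. Either convergence is at least geometric, or the distance to the limit after $t$ replicator steps has exact order $1/t$. In the latter case the objective gap has exact order $t^{-2}$ or $t^{-3}$, and both orders occur. For the replicator dynamics alone, this replaces the classical bound $O(t^{-1/2})$ by the optimal one. The test is unnecessary for almost every matrix. We also construct a run that violates it and has no KKT accumulation point.

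**Keywords:** Graph Shift; dominant sets; replicator dynamics; convergence rate; maximum principle.

## 1. Introduction

The Graph Shift (GS) Algorithm of Liu and Yan [8] looks for a dense subgraph by maximizing a quadratic form over the simplex. It is used in clustering and visual pattern matching. It grew out of the Dominant Sets and Pairwise Clustering (DSPC) Algorithm [12], which iterates the discrete replicator map. That map cannot enlarge the current subgraph, so GS alternates it with an expansion step.

Fan and Cao [6] studied GS through Zangwill's theorem [14]. Their main result, Theorem 2 of [6], states that a run terminates at a KKT point or has a subsequence converging to one. It gives no rate, and each replicator phase is taken to reach a mode of the current subgraph. Reaching a mode usually takes infinitely many steps, so implementations truncate the phases. Yang et al. [13] report practical difficulties caused by such truncation.

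More is known about a single replicator phase, which is the selection equation of population genetics. Monotonicity follows from the Baum-Eagon inequality [2]. Convergence of every orbit was proved by Lyubich, Maistrovskii and Ol'khovskii [10], and by Losert and Akin [9]. The rate is geometric under strict complementarity. Without that assumption, the best general bound known to us on the distance to the limit is $O(t^{-1/2})$, which goes back to [10]; see also [3].

Among recent results, Azizian et al. [1] obtain an $O(1/t)$ bound in Bregman divergence for entropic methods. They assume a second-order sufficient condition, which makes the solution isolated. Ouyang et al. [11] find the Łojasiewicz exponents $1/2$ and $3/4$ for Hadamard parametrizations of convex problems such as $\ell_1$-regularized least squares. In the standard argument, exponent $3/4$ again yields $O(t^{-1/2})$ for the iterates.

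The obstacle to a better bound is drift along a continuum of fixed points. Coordinates of size $O(1/t)$ drive this drift, and $1/t$ is not summable. We control it by a discrete maximum principle, in a norm adapted to a hyperplane arrangement.

The contributions are the following.

1. Every replicator orbit converges at rate $O(1/t)$, with no concavity, isolation or complementarity assumption. Exactly three regimes occur, and the two slow ones have matching upper and lower bounds.
2. A GS run with exact or suitably truncated phases makes only finitely many effective expansions. It converges to a single KKT point, with the same rates.
3. Some condition on the truncation is necessary, even for the subsequence conclusion of [6].

Section 2 defines the algorithm, and Section 3 develops the comparison theorem. Section 4 proves the main theorem, which Section 5 extends to related algorithms. Section 6 establishes sharpness, and Section 7 concludes. The longer proofs are in the Appendix.

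## 2. Preliminaries

### 2.1 The optimization problem

Let $A=(a_{ij})\neq0$ be a symmetric $n\times n$ matrix with nonnegative entries, and let $a=\max a_{ij}$. The diagonal need not vanish. The problem is

$$\text{maximize } g(x)=x^TAx\quad\text{over}\quad \Delta=\Big\{x\ge0:\sum_i x_i=1\Big\}.\tag{1}$$

Write $\sigma(x)$ for the support of $x$, and put

$$r_i(x)=(Ax)_i-g(x),\qquad R(x)=\sum_i x_i|r_i(x)|,\qquad V(x)=\sum_i x_ir_i(x)^2 .$$

Since $\sum_i x_ir_i(x)=0$, the KKT set of (1) is $\Gamma=\{x\in\Delta:r_i(x)\le0\text{ for all }i\}$.

Constants in $O(\cdot)$ may depend on $A$ and on the run. We write $f_t\asymp f'_t$ when each sequence is $O$ of the other as $t\to\infty$.

### 2.2 Mapping definition

The replicator map is

$$B(x)_i=x_i\frac{(Ax)_i}{g(x)}=x_i\Big(1+\frac{r_i(x)}{g(x)}\Big),\tag{2}$$

with $B(x)=x$ if $g(x)=0$. A *fixed point* always means a fixed point of $B$, that is, a zero of $V$.

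For the expansion $C$, let $v_i=\max(r_i(x),0)$ for $i\notin\sigma(x)$ and $v_i=0$ otherwise. If $v=0$, the expansion is *idle* and $C(x)=x$. Otherwise set

$$y=\frac{v}{\|v\|_1},\qquad \mu(x)=\frac{\|v\|_2^2}{\|v\|_1}=y^TAx-g(x),\qquad C(x)=(1-\tau)x+\tau y,\tag{3}$$

where $\tau\in(0,1]$ maximizes $g$ on the segment. This is the expansion of [6, 8], with $\tau=t^*s$ in the notation of [6]. It strictly increases $g$.

We call the expansion a *jump* if $\tau=1$, in which case the whole old support is discarded. Differentiating along the segment shows that a jump occurs exactly when

$$g(y)\ge y^TAx=g(x)+\mu(x).\tag{4}$$

### 2.3 Procedure and stopping criteria

A *run* starts at any $x^{(0)}\in\Delta$ and sets

$$x^{(k)}=B^{m_k}\big(C(x^{(k-1)})\big),\qquad m_k\in\{1,2,\dots\}\cup\{\infty\}.\tag{5}$$

Here $B^\infty$ is the limit of the iterates, which exists by Proposition 2. The lengths $m_k$ may be chosen adaptively. Both maps fix every point of $\Gamma$, and the run *terminates* if some $x^{(k)}$ lies in $\Gamma$.

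**Definition 1.** A run is *admissible* if there is $\theta\in(0,1)$ such that all but finitely many of its jumps start at points $x$ with

$$R(x)\le\theta\,\mu(x).\tag{6}$$

In the setting of [6], every phase ends with $R=0$, so the run is admissible. More generally, one may stop a phase at any time, unless the next expansion would be a jump violating (6). If this rule prolongs a phase forever, then $\|v\|_1/n\le\mu<R/\theta\to0$, and Proposition 2 shows that the limit of the phase lies in $\Gamma$. The test needs only the vector $Ax$. It resembles the proportioning test in active-set methods [5].

## 3. Mapping from the Replicator Dynamics to a Comparison Theorem

### 3.1 The comparison theorem

Let $(h_i)$ be a finite family of vectors in a finite-dimensional Euclidean space $W$. We first need a norm whose supporting functionals respect the signs of the $\langle h_i,\cdot\rangle$, with a margin. Convex sets adapted to finitely many directions play a related role in reaction network theory [4].

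**Lemma 1.** *There are a norm $\Phi$ on $W$ and $\eta>0$ with the following property. For each $u\ne0$ there is $w\in W$ such that $\langle w,\cdot\rangle\le\Phi$, $\langle w,u\rangle=\Phi(u)$, and*

$$\langle h_i,w\rangle\langle h_i,u\rangle\ge\eta\,\Phi(u)\,|\langle h_i,w\rangle|\quad\text{for all }i.\tag{7}$$

The construction is in Appendix A.

**Theorem 1.** *Let $u_t\in W$ and $\zeta_i(t)\ge0$ be defined for $t\ge t_0\ge1$, and satisfy*

$$
\begin{aligned}
u_{t+1}-u_t&=\sum_i\zeta_i(t)h_i &&(t\ge t_0),\\
\zeta_i(t)&=\zeta_i(t-1)\big(1+\langle h_i,u_t\rangle+\epsilon_i(t)\big)&&(t>t_0),
\end{aligned}\tag{8}
$$

*where $|\epsilon_i(t)|\le K/t$. If $u_t\to0$, then $u_t=O(1/t)$.*

*Proof.* Put $M=\max\{t_0\Phi(u_{t_0}),(K+2)/\eta\}$. We show that $\Phi(u_s)\le M/s$ for all $s\ge t_0$.

Otherwise the sequence $\Phi(u_s)-M/s$, which tends to zero, attains a positive maximum at some $t>t_0$. Take $w$ from Lemma 1 for $u=u_t$. Then $\langle w,u_s\rangle-M/s$ is also maximal at $s=t$. Hence

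$$\alpha:=\langle w,u_{t-1}-u_t\rangle\le\frac{M}{t(t-1)},\qquad \beta:=\langle w,u_t-u_{t+1}\rangle\ge\frac{M}{t(t+1)}.$$

By (7), (8) and $\Phi(u_t)>M/t$,

$$
\begin{aligned}
\alpha-\beta&=\sum_i\zeta_i(t-1)\big(\langle h_i,u_t\rangle+\epsilon_i(t)\big)\langle h_i,w\rangle\\
&\ge\frac{\eta M-K}{t}\sum_i\zeta_i(t-1)|\langle h_i,w\rangle|\ \ge\ \frac2t|\alpha|.
\end{aligned}
$$

Since $t\ge2$, this gives

$$\beta\le\Big(1-\frac2t\Big)\alpha\le\frac{M(t-2)}{t^2(t-1)}<\frac{M}{t(t+1)},$$

a contradiction. ∎

### 3.2 Mapping

An *orbit* is a sequence $x(t+1)=B(x(t))$ with $g(x(0))>0$. Propositions 1 and 2 below show that it has a constant support $F$ for $t\ge1$, and a limit $p$ with $r_i(p)\le0$ on $F$. Split $F$ into

$$S=\sigma(p),\qquad D=\{i\in F\setminus S:r_i(p)=0\},\qquad N=\{i\in F:r_i(p)<0\}.$$

Thus $D=\emptyset$ means strict complementarity on $F$. We measure the orbit by

$$E_t=\|x(t)-p\|_2,\qquad \delta_t=g(p)-g(x(t)),\qquad z_t=\sum_{i\in D}x_i(t).$$

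Scaling $A$ does not change $B$, so suppose that $g(p)=1$, and put $Q=A-\mathbf 1\mathbf 1^T$. Table 1 gives the correspondence with Theorem 1. It is verified in Appendix D.

**Table 1. An orbit as an instance of Theorem 1.**

| Theorem 1 | Replicator orbit |
|---|---|
| $W$ | $\ker Q_{SS}\subset\mathbb R^S$, with $\langle w,w'\rangle=\sum_{j\in S}w_jw'_j/p_j$ |
| $h_i$, for $i\in D$ | the vector of $W$ representing $w\mapsto\sum_{j\in S}Q_{ij}w_j$ |
| $\zeta_i(t)$ | $x_i(t)$ |
| $u_t$ | $x_S(t)-p_S$, up to $O(1/t)$ |

## 4. Convergence of the GS Algorithm

Five propositions prepare the main theorem. Their proofs are in Appendices B–F. The first two are essentially classical [2, 9, 10], and are proved here in the form we need.

Call a set $U$ of indices *covered* if each $i\in U$ has some $j\in U$ with $a_{ij}>0$.

**Proposition 1.** *The function $g$ takes at most $2^n-1$ values on the fixed points. If $g(x)>0$, then $\sigma(B(x))$ is covered, and it equals $\sigma(x)$ when $\sigma(x)$ is covered. Moreover, with coordinatewise square roots,*

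$$g(B(x))-g(x)\ge\frac{V(x)}{2a},\qquad \big\|\sqrt{B(x)}-\sqrt x\big\|_2\le\frac{\sqrt{V(x)}}{g(x)}.\tag{9}$$

**Proposition 2.** *Every orbit converges to a fixed point $p$ with $r_i(p)\le0$ for $i\in F$. It satisfies $\delta_t=O(t^{-2})$ and $\|\sqrt{x(t)}-\sqrt p\|_2=O(t^{-1/2})$. If $D=\emptyset$, it is in regime I of Table 2.*

The next two propositions give the sharp rates.

**Proposition 3.** *Every orbit satisfies $E_t=O(1/t)$.*

**Proposition 4.** *If $D\ne\emptyset$, the orbit is in regime II or III of Table 2. In regime III, $p$ is not a local maximizer of (1).*

**Table 2. The three regimes. Here $0<\vartheta<1$.**

| Regime | Distance $E_t$ | Objective gap $\delta_t$ | Mass $z_t$ on $D$ |
|---|---|---|---|
| I | $O(\vartheta^t)$ | $O(\vartheta^t)$ | $0$ |
| II | $\asymp t^{-1}$ | $\asymp t^{-2}$ | $\asymp t^{-1}$ |
| III | $\asymp t^{-1}$ | $\asymp t^{-3}$ | $\asymp t^{-2}$ |

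The last proposition concerns expansions. Call $A$ *separated* if no two fixed points with disjoint supports have the same positive value of $g$.

**Proposition 5.** *Consider a run with $g(x^{(1)})>0$ and $m_k<\infty$ for all large $k$. If the run is admissible or $A$ is separated, it makes finitely many jumps. For each prescribed pattern of zero entries, Lebesgue-almost every $A$ is separated.*

**Theorem 2 (Main theorem).** *Let $A$ be symmetric and nonnegative, and consider a run (5) from any $x^{(0)}\in\Delta$. Suppose that the run is admissible, or that $A$ is separated. Then:*

1. *Only finitely many expansions are not idle, and the whole run converges to a point $p\in\Gamma$.*
2. *Either the run terminates, or its successive replicator steps eventually form a single orbit converging to $p$. That orbit is in regime I if $D=\emptyset$, and in regime II or III otherwise. In every case,*
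$$\|x^{(k)}-p\|_2=O(1/k),\qquad g(p)-g(x^{(k)})=O(1/k^2).$$
3. *If every phase ends at a fixed point, the run terminates within $2^n$ rounds.*

*Proof.* At a fixed point outside $\Gamma$, the expansion is not idle and so strictly increases $g$. Since $g$ never decreases, Proposition 1 shows that at most $2^n-1$ rounds end at such points. This proves part 3.

Parts 1 and 2 are clear for a terminating run, so suppose the run does not terminate. By the previous paragraph, $m_k<\infty$ for all large $k$. Also $g(x^{(1)})>0$, because points with $g=0$ are fixed. By Proposition 5, there are eventually no jumps.

From then on the support is covered, and replicator steps preserve it. A non-idle expansion strictly enlarges it. The enlarged support is again covered, since every new index has $(Ax)_i>0$. Thus at most $n$ further expansions are not idle.

The rest of the run is one orbit, with support $F$ and limit $p$. Proposition 2 gives $r_i(p)\le0$ for $i\in F$. For $i\notin F$, idleness gives $r_i(x^{(k)})\le0$ for large $k$, so $r_i(p)\le0$ as well. Hence $p\in\Gamma$.

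The regimes follow from Propositions 2–4. The bounds in $k$ follow because every round contains at least one replicator step. ∎

## 5. Convergence for Other GS-type Algorithms

The DSPC Algorithm iterates $B$ alone, so the rates apply to it directly.

**Theorem 3.** *From every $x(0)$ with $g(x(0))>0$, the DSPC Algorithm converges to a fixed point $p$, in exactly one of the regimes I, II and III. Regime I holds if and only if $D=\emptyset$. If $x(0)$ has full support, then $p\in\Gamma$.*

*Proof.* Apply Propositions 2–4. When $x(0)$ has full support, an index outside $F$ has a zero row in $A$, so its residual at $p$ is negative. ∎

Theorem 3 also describes each infinite phase of a GS run with positive objective value.

Other expansion rules can be treated too.

**Definition 2.** An expansion rule $C'$ is *conservative* if $C'(x)=x$ when $v=0$, and otherwise

$$g(C'(x))>g(x),\qquad \sigma(x)\subsetneq\sigma(C'(x))\subseteq\sigma(x)\cup\sigma(v).$$

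For example, one may replace $\tau$ in (3) by $\min(\tau,\tau_0)$ for a fixed $\tau_0\in(0,1)$.

**Theorem 4.** *With a conservative rule in place of $C$, all conclusions of Theorem 2 hold for every $A$, every starting point and every choice of the $m_k$.*

*Proof.* Such a rule never discards an index. The proof of Theorem 2 therefore applies without Proposition 5. ∎

## 6. Verification of Sharpness

The examples below can all be given zero diagonal, as required in [6]. Replace $A$ by $A\otimes\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ and $x$ by $x\otimes(\frac12,\frac12)$. This doubling preserves $g$ and the residuals, and it commutes with $B$ and $C$.

### 6.1 All three regimes occur

The following orbits have full support, so every expansion is idle. They are therefore also admissible GS runs with $m_k\equiv1$.

**Regime I.** Take the $2\times2$ identity matrix and $x(0)=(\frac23,\frac13)$. Then $p=(1,0)$ and $D=\emptyset$.

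**Regime II.** Take the classical example $A=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and $x(0)=(\frac12,\frac12)$. Then $x_2(t)=1/(t+2)$ and $\delta_t=(t+2)^{-2}$. So neither exponent in Theorem 2 can be improved.

**Regime III.** Take

$$A=\begin{pmatrix}1&1&2\\1&1&0\\2&0&1\end{pmatrix}.$$

With $d=x_2-x_1$ and $z=x_3$, we have $g=1-2zd$, and $B$ acts by

$$d'=\frac{d-z(1-z)}{g},\qquad z'=\frac{z(1-d)}{g}.$$

Work in the interior of $\Delta$, which is invariant. The open set $\{d<0\}$ is forward invariant. So is $\{d>0,\ d^2>4z\}$. Indeed, on that set $z<d/4<1/4$, so $d'\ge d-z>0$ and $z-z'\ge zd/2$, which give $d'^2-4z'\ge d^2-4z$.

The starting points whose orbits enter these two sets form two disjoint nonempty open sets. By connectedness, some interior orbit enters neither, and it satisfies $0\le d\le2\sqrt z$ forever. Along it, $x_1/x_2$ is at most $1$ and is multiplied by $(1+z)/(1-z)$ at each step. Hence $\sum_t x_3(t)<\infty$.

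The limit is therefore $(\frac12,\frac12,0)$, with $D=\{3\}$. Summability excludes regime II, so the orbit is in regime III. By Proposition 4, this also shows that "KKT point" cannot be replaced by "local maximizer" in Theorem 2.

### 6.2 Unrestricted truncation can fail

**Proposition 6.** *There are a symmetric nonnegative $40\times40$ matrix with zero diagonal and a run with $m_k\equiv1$ that has exactly four accumulation points, none of them in $\Gamma$. Along this run $R(x^{(k)})\to0$, and $R/\mu$ is bounded at the jumps.*

The construction is in Appendix G. It shows that (6) cannot be replaced by the requirement $R\to0$, nor by the same inequality with an arbitrary constant $\theta$.

The example also exhibits points outside $\Gamma$ at which $C$ is not closed, contrary to Proposition 5 of [6]. Our proofs do not use closedness.

## 7. Conclusions and Future Work

Admissible GS runs converge to a single KKT point, either at least geometrically or at exact order $1/t$. The same alternative holds for the convergence of every DSPC orbit to its limit. In the slow case, the only possible exponents for the objective gap are $2$ and $3$.

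These rates are asymptotic, and their constants depend on the matrix and the run. We have not determined the worst-case number of effective expansions, or the largest constant that can be allowed in (6).

## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry versus regularity versus sharpness. *SIAM J. Optim.*, 34(3):2440–2471, 2024.

[2] L. Baum and J. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. Amer. Math. Soc.*, 73(3):360–363, 1967.

[3] I. M. Bomze. Regularity versus degeneracy in dynamics, games, and optimization: a unified approach to different aspects. *SIAM Review*, 44(3):394–414, 2002.

[4] G. Craciun, F. Nazarov, and C. Pantea. Persistence and permanence of mass-action and power-law dynamical systems. *SIAM J. Appl. Math.*, 73(1):305–329, 2013.

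[5] Z. Dostál. Box constrained quadratic programming with proportioning and projections. *SIAM J. Optim.*, 7(3):871–887, 1997.

[6] X. Fan and L. Cao. A convergence theorem for the graph shift-type algorithms. arXiv:1306.3002, 2013.

[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[8] H. Liu and S. Yan. Robust graph mode seeking by graph shift. In *International Conference on Machine Learning*, 2010.

[9] V. Losert and E. Akin. Dynamics of games and genes: discrete versus continuous time. *J. Math. Biol.*, 17:241–251, 1983.

[10] Yu. I. Lyubich, G. D. Maistrovskii, and Yu. G. Ol'khovskii. Selection-induced convergence to equilibrium in a single-locus autosomal population. *Problems Inform. Transmission*, 16(1):66–75, 1980.

[11] W. Ouyang, Y. Liu, T. K. Pong, and H. Wang. Kurdyka-Łojasiewicz exponent via Hadamard parametrization. arXiv:2402.00377, 2024.

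[12] M. Pavan and M. Pelillo. Dominant sets and pairwise clustering. *IEEE Trans. Pattern Anal. Mach. Intell.*, 29(1):167–172, 2007.

[13] Y. Yang et al. Mining density contrast subgraphs. arXiv:1802.06775, 2018.

[14] W. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

## Appendix

### A. Proof of Lemma 1

We may discard the zero vectors $h_i$ and scale the others to length one. If none remain, the Euclidean norm $|\cdot|$ works.

Let $\mathcal L$ consist of $W$ and all intersections of the hyperplanes $h_i^\perp$. Write $\Pi_L$ for the orthogonal projection onto $L$. Let $\kappa\in(0,1]$ be the least nonzero value of $|\Pi_Lh_i|$ over all $i$ and $L\in\mathcal L$. Put

$$\varepsilon=\kappa^2/16,\qquad \Phi(u)=\max_{L\in\mathcal L}\ (1+\varepsilon^{\dim L})^{1/2}\,|\Pi_Lu| .$$

This is a norm, and $\Phi(u)\ge|u|$.

Given $u\ne0$, choose a maximizing $L$. Set $d=\dim L$, $\bar u=\Pi_Lu\neq0$ and $w=(1+\varepsilon^d)^{1/2}\bar u/|\bar u|$. Then $\langle w,\cdot\rangle\le\Phi$, with equality at $u$. From $|u|\le\Phi(u)$ we get

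$$|u-\bar u|\le\varepsilon^{d/2}|\bar u|.$$

Inequality (7) is trivial if $\langle h_i,\bar u\rangle=0$. Otherwise $L'=L\cap h_i^\perp$ has dimension $d-1$. Maximality of $L$ gives $(1+\varepsilon^{d-1})|\Pi_{L'}\bar u|^2\le(1+\varepsilon^d)|\bar u|^2$, so

$$|\bar u-\Pi_{L'}\bar u|^2\ge\frac{\varepsilon^{d-1}(1-\varepsilon)}{1+\varepsilon^{d-1}}|\bar u|^2\ge\frac{\varepsilon^{d-1}}4|\bar u|^2 .$$

Consequently

$$|\langle h_i,\bar u\rangle|=|\Pi_Lh_i|\,|\bar u-\Pi_{L'}\bar u|\ge2\varepsilon^{d/2}|\bar u|.$$

Thus $\langle h_i,u\rangle$ has the sign of $\langle h_i,w\rangle$, and its modulus is at least $\varepsilon^{d/2}|\bar u|$. Since $\Phi(u)\le\sqrt2|\bar u|$, we may take $\eta=\varepsilon^{(\dim W)/2}/\sqrt2$. ∎

### B. Proof of Proposition 1

Fixed points $p,q$ with the same support satisfy $g(p)=q^TAp=p^TAq=g(q)$. This bounds the number of values.

Let $g=g(x)>0$ and $x'=B(x)$. An index $i$ lies in $\sigma(x')$ exactly when $a_{ij}x_ix_j>0$ for some $j$, and that $j$ then lies in $\sigma(x')$ too. Both statements about supports follow.

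The probability weights $a_{ij}x_ix_j/g$ have both marginals equal to $x'$. Jensen's inequality and $\log s\ge2(1-s^{-1/2})$ give

$$\frac{g(x')-g}{g}\ge\log\frac{g(x')}{g}\ge2\sum_{i\in\sigma(x')} x_i'\log\frac{x_i'}{x_i}\ge2\big\|\sqrt{x'}-\sqrt x\big\|_2^2 .$$

Finally,

$$\Big(\sqrt{x_i'}-\sqrt{x_i}\Big)^2=\frac{x_ir_i(x)^2}{g\big(\sqrt{(Ax)_i}+\sqrt g\big)^2},$$

and the denominator lies between $g^2$ and $4ag$. This proves (9). ∎

### C. Proof of Proposition 2

Let $\lambda=\lim g(x(t))$, $\delta_t=\lambda-g(x(t))$ and $V_t=V(x(t))$. By (9),

$$V_t\le2a(\delta_t-\delta_{t+1}),\qquad \sum_{s\ge t}V_s\le2a\delta_t.\tag{10}$$

**Convergence.** We use Hoffman's bound [7]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the system.

Write $x=x(t)$, $h=V_t^{1/3}$ and $I=\{i:x_i>h\}$. Then $|r_i(x)|\le h$ on $I$. So $(x,g(x))$ violates by at most $h$ the following linear system in $(q,\ell)$:

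$$q\in\Delta,\qquad q_i=0\ \ (i\notin I),\qquad (Aq)_i=\ell\ \ (i\in I).$$

There are finitely many such systems, and $h\to0$. By compactness, the system is consistent for large $t$. Hoffman's bound gives a fixed point $q$, solving it, with $\|x-q\|=O(h)$. There are finitely many fixed-point values, so $g(q)=\lambda$ for large $t$. Hence

$$-\delta_t=2\sum_{i\notin I}x_ir_i(q)+O(h^2)=2\sum_{i\notin I}x_ir_i(x)+O(h^2)=O(h^2),$$

because $x_i|r_i(x)|\le\sqrt{x_iV_t}\le h^2$ for $i\notin I$.

With (10), this gives $\delta_t-\delta_{t+1}\ge c\,\delta_t^{3/2}$ for some $c>0$ and all large $t$. Unless $\delta_t$ reaches zero, $\delta_t^{-1/2}$ then grows by at least $c/2$ per step. So $\delta_t=O(t^{-2})$.

By Cauchy-Schwarz, $\sum_{s=t}^{2t-1}\sqrt{V_s}\le\sqrt{2at\delta_t}=O(t^{-1/2})$. Summing over dyadic blocks and using (9) shows that $\sqrt{x(t)}$ converges at rate $O(t^{-1/2})$. The limit $p$ of $x(t)$ has $V(p)=0$. If $r_i(p)>0$ for some $i\in F$, then $x_i(t)$ would grow geometrically by (2), which is impossible.

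**Local estimates.** For the rest of this appendix and in Appendices D and E, delete the indices outside $F$ and normalize $\lambda=1$. Write

$$e_t=x_S(t)-p_S,\qquad \nu_t=\sum_{i\in N}x_i(t),\qquad r(t)=r(x(t))=Qx(t)+\delta_t\mathbf 1.$$

The vector $Qp=r(p)$ vanishes on $S\cup D$. For large $t$, the coordinates in $S$ and the residuals in $N$ stay away from zero. Therefore

$$\|r_S(t)\|^2+\nu_t=O(V_t).\tag{11}$$

It follows that

$$\|Q_{SS}e_t\|=O\big(\sqrt{V_t}+\delta_t+z_t\big),\tag{12}$$

and, by (2),

$$\log\frac{x_j(t+1)}{x_j(t)}=r_j(t)+O(V_t+\delta_t^2)\qquad(j\in S).\tag{13}$$

The spectral theorem gives $|e^TQ_{SS}e|=O(\|Q_{SS}e\|^2)$. Expand $\delta_t=-x(t)^TQx(t)$ about $p$ and use (11) and (12). This yields

$$\delta_t=-2x_D(t)^TQ_{DS}e_t+O(V_t+z_t^2+\delta_t^2).\tag{14}$$

Absorbing $\delta_t^2$ into the left side and using (10), we obtain

$$\delta_t=O(\delta_t-\delta_{t+1}+z_tE_t).\tag{15}$$

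If $D=\emptyset$, then $z_t=0$, and (15) shows that $\delta_t$ decays geometrically. By (9) and (10), so does $E_t$. ∎

### D. Proof of Proposition 3

Proposition 2 and (10)–(12) give

$$V_t+\nu_t=O(\delta_t)=O(t^{-2}),\qquad z_t+E_t^2+\|Q_{SS}e_t\|=O(1/t).$$

Take $W$ and $h_i$ from Table 1, and use the same inner product on all of $\mathbb R^S$. For fixed $w\in W$, put

$$\Lambda_t(w):=\sum_{j\in S}w_j\log\frac{x_j(t)}{p_j}=\langle w,e_t\rangle+O(E_t^2).\tag{16}$$

Since $w^TQ_{SS}=0$, equation (13) and the symmetry of $Q$ yield

$$\Lambda_{t+1}(w)-\Lambda_t(w)=\sum_{i\in D}x_i(t)\langle h_i,w\rangle+O(\delta_t).\tag{17}$$

Now $\Lambda_t(w)\to0$ and $\sum_{s\ge t}\delta_s=O(1/t)$. Applying (17) to a basis of $W$ shows that the series

$$u_t=-\sum_{s\ge t}\Big(\sum_{i\in D}x_i(s)h_i\Big)$$

converges, possibly only conditionally. It also shows that $u_t\to0$ and that $\langle w,u_t\rangle=\langle w,e_t\rangle+O(1/t)$.

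The map $Q_{SS}$ is injective on $W^\perp$, so the component of $e_t$ in $W^\perp$ is $O(1/t)$. Hence

$$e_t=u_t+O(1/t).\tag{18}$$

The first equation of (8) holds by the definition of $u_t$, and it gives $u_t-u_{t-1}=O(1/t)$. For $i\in D$, equation (18) then implies

$$r_i(t-1)=(Q_{DS}e_{t-1})_i+O(1/t)=\langle h_i,u_t\rangle+O(1/t).$$

Since $g(x(t-1))=1+O(t^{-2})$, the update (2) gives the second equation of (8).

Theorem 1 yields $u_t=O(1/t)$. By (18), $e_t=O(1/t)$. The remaining coordinates have total mass $z_t+\nu_t=O(1/t)$. ∎

### E. Proof of Proposition 4

**Step 1: slow variation.** Here $z_t>0$. For $i\in D$ we have $r_i(t)=O(E_t)$, so Proposition 3 gives

$$z_{t+1}=z_t\big(1+O(E_t)\big)=z_t\big(1+O(1/t)\big).\tag{19}$$

Thus $z_s\asymp z_t$ uniformly for $t\le s\le2t$.

By (15), $\delta_{t+1}\le(1-c)\delta_t+O(z_t/t)$ for some $c\in(0,1)$. The ratio of consecutive terms of $z_t/t$ tends to one. Dividing by $z_{t+1}/(t+1)$ therefore shows that

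$$\delta_t=O(z_t/t).\tag{20}$$

**Step 2: an almost conserved quantity.** Define

$$H_t=\sum_{j\in S}p_j\log\frac{p_j}{x_j(t)},\qquad \chi_t=\sum_{j\in S}\Big(x_j(t)-p_j-p_j\log\frac{x_j(t)}{p_j}\Big).$$

Then $\chi_t\asymp\|e_t\|^2$ and $H_t=\chi_t+z_t+\nu_t$.

Since $p^TQx(t)=O(\nu_t)$, equation (13) gives $H_t-H_{t+1}=\delta_t+O(V_t+\delta_t^2)$. Summing, we have, uniformly in $s>t$,

$$H_t-H_s=\sum_{j=t}^{s-1}\delta_j+O(\delta_t).\tag{21}$$

By (2), (11) and (20), $z_{t+1}-z_t=x_D(t)^TQ_{DS}e_t+O(V_t+z_t^2)$. Comparison with (14) gives

$$2(z_t-z_{t+1})=\delta_t+O(V_t+z_t^2).$$

Sum this identity and subtract (21). Using $\nu_t+\nu_s=O(\delta_t)$ and (20), we obtain

$$(z_t-\chi_t)-(z_s-\chi_s)=O\Big(\frac{z_t}{t}+\sum_{j=t}^{s-1}z_j^2\Big).\tag{22}$$

**Step 3: two alternatives for $z_t$.** Put $b_t=tz_t$. Take $s=2t$ in (22), and use $\chi_t=O(t^{-2})$ and Step 1. There are $K>0$ and $c\in(0,1)$ such that, for all $t\ge t_1$,

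$$b_{2t}\ge2b_t-K(b_t^2+1/t),\qquad b_{2t}\ge c\,b_t .$$

Set $\gamma=1/(4K)$, and enlarge $t_1$ so that $c\gamma\ge4K/t_1$.

*Suppose that $b_t\ge4K/t$ for some $t\ge t_1$.* If $b_t\le\gamma$, the first inequality gives $b_{2t}\ge\frac32b_t$. If $b_t>\gamma$, the second gives $b_{2t}\ge c\gamma$. In both cases

$$b_{2t}\ge\min(b_t,c\gamma)\ge4K/(2t).$$

By induction, $b_{2^jt}\ge\min(b_t,c\gamma)$ for every $j$. Step 1 and Proposition 3 now give $z_s\asymp E_s\asymp1/s$.

*Otherwise $z_t=O(t^{-2})$.* For $s\ge t$, equations (20) and (21) give

$$z_s\le H_s\le H_t+O(\delta_t)=O(z_t+\chi_t).$$

Hence $\sum_{s\ge t}z_s^2=O((z_t+\chi_t)/t)$. Letting $s\to\infty$ in (22) yields

$$z_t-\chi_t=O\big((z_t+\chi_t)/t\big).$$

Thus $\chi_t/z_t\to1$ and $E_t\asymp\sqrt{z_t}$. The first equality in (19) now shows that $z_{t+1}^{-1/2}-z_t^{-1/2}=O(1)$. So $z_t\asymp t^{-2}$ and $E_t\asymp1/t$.

**Step 4: the objective gap.** We have $z_t\asymp t^{-m}$ with $m\in\{1,2\}$, and $\delta_t=O(t^{-m-1})$ by (20). Let $s\to\infty$ in (21) and use the monotonicity of $\delta_t$. For each integer $L\ge2$,

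$$z_t\le H_t\le(Lt+K')\delta_t+K'(Lt)^{-m},$$

where $K'$ does not depend on $L$. For a large fixed $L$, the last term is at most $z_t/2$. Hence $\delta_t\asymp t^{-m-1}$, which gives regimes II and III.

**Step 5: local maximizers.** Suppose that $p$ is a local maximizer, and let $w\in W$ have coordinate sum zero. For small $|s|$, the point $p+sw$ lies in $\Delta$ and has value $1$. It is therefore also a local maximizer.

The KKT condition at that point gives $s\langle h_i,w\rangle\le0$ for both signs of $s$. Moreover $p_S\in W$ and $\langle h_i,p_S\rangle=r_i(p)=0$. So every $h_i$ vanishes.

In regime III, equations (16) and (17) would then make the component of $e_t$ in $W$ of order $O(t^{-2})$. By (12), its component in $W^\perp$ would be $O(t^{-3/2})$. This gives $E_t=O(t^{-3/2})$, contradicting $E_t\asymp1/t$. ∎

### F. Proof of Proposition 5

Let $\lambda=\lim g(x^{(k)})>0$, and suppose there are infinitely many jumps $x\mapsto y$. Pass to a subsequence of them along which $x\to p$ and $y\to q$.

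For late jumps, $x=B(x^-)$, where $x^-$ is the preceding iterate, and $y$ is followed by a replicator step. The increments of $g$ tend to zero, so (9) gives $V(x^-)\to0$, $x-x^-\to0$ and $V(y)\to0$. Thus $p$ and $q$ are fixed points of value $\lambda$. Their supports are disjoint, because $x_iy_i=0$. So $A$ is not separated.

Next, the symmetry of $A$ gives

$$\lambda-g(x)=\sum_ip_ir_i(x)-\sum_ix_ir_i(p).$$

The first sum involves only indices in $\sigma(p)$, where $p_i=(1+o(1))x_i$. The second involves only indices with $r_i(p)\ne0$, where $r_i(p)=(1+o(1))r_i(x)$. These two index sets are disjoint. Together with (4), this yields

$$0<\mu(x)\le g(y)-g(x)\le\lambda-g(x)\le(1+o(1))R(x).$$

So (6) fails infinitely often for every $\theta<1$, and the run is not admissible. This proves the first assertion.

For the second, let $\lambda_U$ be the common value of the fixed points with support $U$, when there are any. It is a semialgebraic function of the block $A_{UU}$, homogeneous of degree one.

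Take disjoint sets $U$ and $U'$. Multiply $A_{UU}$ by $s>0$ and keep all other entries fixed. Then $\lambda_U=\lambda_{U'}>0$ holds for at most one $s$. By Fubini's theorem, with polar coordinates on the free entries of $A_{UU}$, this equality defines a null set. There are finitely many pairs $U,U'$. ∎

### G. Proof of Proposition 6

We construct an example on 20 vertices and then double it as in Section 6.

**The matrix.** The vertices are $c_k,d_k,b_{k1},b_{k2},b_{k3}$, for $k\in\mathbb Z/4\mathbb Z$. For small $\varepsilon>0$, put

$$\alpha=(8\varepsilon,\,3\varepsilon,\,-\varepsilon),\qquad\beta=(19\varepsilon+7\varepsilon^2,\ \varepsilon/2,\ \varepsilon/2).$$

Let $A=\mathbf 1\mathbf 1^T-P$. The symmetric matrix $P$ has all entries equal to $1$, except for the following and their transposes:

$$
\begin{aligned}
&P(c_k,c_k)=P(c_k,c_{k+1})=0, && P(c_k,c_{k+2})=\varepsilon^2,\\
&P(b_{ki},c_k)=\alpha_i,\quad P(b_{ki},c_{k+1})=\beta_i, && P(b_{ki},c_{k+2})=P(b_{ki},c_{k+3})=0,\\
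&P(b_{ki},b_{kj})=\alpha_i+\alpha_j, && P(b_{ki},b_{k+1,j})=2\alpha_i,\\
&P(d_k,c_k)=P(d_k,b_{ki})=P(d_k,b_{k+1,i})=0, && P(d_k,c_{k+1})=\varepsilon^2 .
\end{aligned}
$$

Then $A\ge0$ and $r_i(x)=x^TPx-(Px)_i$. For $j=1,2$, define

$$
\begin{aligned}
\ell_j&=2\sum_i\alpha_i(1-\alpha_i)^j=20\varepsilon-148j\varepsilon^2+O(\varepsilon^3),\\
f_j&=\sum_i\beta_i(1-\alpha_i)^j=20\varepsilon+(7-153j)\varepsilon^2+O(\varepsilon^3).
\end{aligned}
$$

Also put

$$\omega=\ell_2-f_2-\tfrac43\varepsilon^2\ell_1=3\varepsilon^2+O(\varepsilon^3),\qquad \gamma=\frac{4\ell_1(\ell_1-\ell_2)}{3\omega}=O(\varepsilon).$$

Fix $\varepsilon<1/100$ so small that

$$0<\ell_2<\ell_1<f_1<1,\qquad\omega>0,\qquad0<\gamma<\tfrac14,\qquad20\varepsilon\gamma<f_2 .$$

From now on, $O(\cdot)$ refers to $\rho\to0$. Let $y_k(\rho)$ have mass $\rho$ on each $b_{ki}$ and mass $1-3\rho$ on $c_k$. Write $\ell(x)=2\sum_i\alpha_ix_{b_{ki}}$.

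A vertex with $P(\cdot,c_k)>0$ has negative residual near the unit vector at $c_k$. So, outside the support of $y_k(\rho)$, only $c_{k\pm1}$, $d_k$, $b_{k+1,j}$ and $b_{k+2,j}$ need to be examined.

**First expansion.** Let $x'=B(y_k(\rho))$. Then $x'_{b_{ki}}=(1-\alpha_i)\rho+O(\rho^2)$ and $x'^TPx'=\ell(x')=\ell_1\rho+O(\rho^2)$. The residuals at $x'$ are:

- exactly $\ell(x')>0$ at $c_{k-1}$ and at $d_k$;
- exactly $0$ at each $b_{k+1,j}$;
- $(\ell_1-f_1)\rho+O(\rho^2)<0$ at $c_{k+1}$;
- $\ell(x')-\sum_ix'_{b_{ki}}<0$ at each $b_{k+2,j}$.

The expansion therefore moves toward the uniform vector on $\{c_{k-1},d_k\}$. It minimizes $(1-\tau)^2\ell(x')+\frac34\tau^2$, so $\tau=\frac43\ell_1\rho+O(\rho^2)$.

**Second expansion.** Let $x''=B(C(x'))$. It has mass $(1-\alpha_i)^2\rho+O(\rho^2)$ on $b_{ki}$, and mass $\tau/2+O(\rho^2)$ on each of $c_{k-1}$ and $d_k$. Hence

$$x''^TPx''=(1-\tau)\ell(x'')+\tfrac34\tau^2+O(\rho^3).$$

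At each $b_{k+1,j}$, the entry of $Px''$ is exactly $\ell(x'')$. These three vertices therefore have the same residual,

$$\tfrac43\ell_1(\ell_1-\ell_2)\rho^2+O(\rho^3)>0.$$

The residual at $c_{k+1}$ is $\omega\rho+O(\rho^2)>0$. At each $b_{k+2,j}$ it is at most $x''^TPx''-\sum_ix''_{b_{ki}}<0$.

The target of the expansion is thus $y=y_{k+1}(\rho')$, with $\rho'=\gamma\rho+O(\rho^2)$. For small $\rho$,

$$y^TPy=20\varepsilon\gamma\rho+O(\rho^2)<\big(f_2+\tfrac43\varepsilon^2\ell_1\big)\rho+O(\rho^2)=y^TPx''.$$

By (4), this expansion is a jump.

**The run.** For all sufficiently small $\rho>0$, we have shown that $(C\circ B)^2$ sends $y_k(\rho)$ to $y_{k+1}(\rho')$ with $0<\rho'<\rho/2$. Start at $x^{(0)}=B(y_0(\rho))$, and use one replicator step per round.

The accumulation points are the four unit vectors at the $c_k$. At each of them the residual of $b_{k3}$ is $\varepsilon>0$, so none lies in $\Gamma$. Moreover $R(x')+R(x'')=O(\rho)$ and $\mu(x'')=\omega\rho+O(\rho^2)$. This proves the statements about $R$ and $R/\mu$.

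Finally, as $\rho\to0$, both $x'$ and $x''$ tend to the unit vector at $c_k$, while $C(x')$ and $C(x'')$ have different limits. So $C$ is not closed there. ∎
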